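# Switched Optimization Algorithms over Independent Links: Three Condition-Number Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched optimization algorithms are usually modeled with one switching signal, so that all coordinates of a message are delayed or dropped together. This work finds the best rate when each coordinate has its own link and its own copy of a linear controller, scheduled on the mode of that link. For every strongly connected aperiodic graph of delays, the optimal time constant on smooth strongly convex functions with condition number $\kappa$ has order $\kappa^{1/2}$, $\kappa^{2/3}$ or $\kappa$. The three cases occur when the network has none, one or both of two defects: jitter of iterates and loss of gradients. In particular, isolated packet drops in both directions make gradient descent optimal in order. The proof shows that mode-independent Zames-Falb filters are an exact test for convergence over independent links. It follows that the existing matrix inequalities for switched algorithms certify no acceleration at any fixed filter length when a defect is present.

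## 1 Introduction

Robust control treats a first-order method as a linear system in feedback with a gradient [2]. This view has produced synthesis procedures for accelerated algorithms, including algorithms that reach the gradient through a time-invariant channel [3, 4]. Miller, Scherer, Jakob and Iannelli [1] extended it to switched networks. Their controllers and storage functions depend on the network mode, while their Zames-Falb filter does not.

Such a certificate proves more than is claimed for it. Its dissipation inequality can be summed over coordinates even if every coordinate follows a different switching signal, as happens when a vector is split into separately transmitted packets. We ask how fast optimization can be in this setting.

Acceleration is known to survive delays that act on the whole vector. For a fixed delay, the order $\sqrt\kappa$ is optimal [5] and is attained by a momentum method with a lengthened look-ahead [6]. Momentum compensation handles time-varying delays [7]. Accelerated asynchronous coordinate methods use randomized coordinate selection and restrict the delay [8, 9]. The power $2/3$ occurs in [6] for Nesterov's recursion under a unit delay, and in an upper bound in [9]. Both occurrences concern particular methods. On the analysis side, Kharitenko and Scherer [10] proved that the Zames-Falb stability test is exact for time-invariant systems when the dimension is unrestricted. Our exactness proof builds on their use of duality and cyclically shifted trajectories.

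This work contributes:

- The optimal order of the time constant for every strongly connected aperiodic delay network with independent links, over scheduled linear controllers of any order (Theorem 3.1).
- Exactness of mode-independent filters for exponential rates over independent links (Theorem 4.1).
- Limits on the rates that the inequalities of [1] can certify, valid for every controller (Corollary 4.3).

## 2 Preliminaries

### 2.1 Notation

The space $\ell_2$ consists of square-summable signals on $\mathbb Z$, and $S$ is the delay $(Sx)_k=x_{k-1}$. Absolutely summable series in $S$ commute, are normal, and are identified with their frequency responses. Given $\rho\in(0,1)$, we write
$$\bar x_k=\rho^{-k}x_k,\qquad \epsilon=1-\rho^2 .$$
The letter $C$ denotes positive constants that depend only on the network and may change between occurrences.

The class $\mathcal S_{m,L}$ contains the $m$-strongly convex, $L$-smooth functions on $\mathbb R^c$, where $0<m<L$ and $\kappa=L/m$. Its members with $f(0)=0$ and $\nabla f(0)=0$ form $\mathcal S^0_{m,L}$. For an iterate $z$ and a gradient $w$, we set
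$$M=L-m,\qquad q=w-mz,\qquad p=z-q/M. \tag{1}$$

### 2.2 Gradients and Filters

The first lemma is the interpolation theorem of [11] in the coordinates (1).

**Lemma 2.1.** *A sequence $(z_k,w_k)$ satisfies $w_k=\nabla f(z_k)$ for some $f\in\mathcal S^0_{m,L}$ if and only if there are numbers $\phi_k$ with*
$$0\le\phi_k\le q_k^\top p_k,\qquad q_k^\top(p_k-p_l)\ge\phi_k-\phi_l\qquad\forall k,l. \tag{2}$$

*Proof:* The function $f-\frac m2\|\cdot\|^2$ is a Moreau envelope $\min_p\{\phi(p)+\frac M2\|\cdot-p\|^2\}$, where $\phi$ is closed and convex with $\min\phi=\phi(0)=0$. The relation $w=\nabla f(z)$ is equivalent to $q\in\partial\phi(p)$, so $\phi_k=\phi(p_k)$ satisfies (2). Conversely, take $\phi(p)=\max\{0,\sup_k[\phi_k+q_k^\top(p-p_k)]\}$. $\square$

We use the two-sided Zames-Falb filters for exponential rates [12]:
$$\Psi=I-\sum_{n\ne0}\lambda_nS^n,\qquad \lambda_n\ge0,\quad\sum_n\lambda_n\rho^{n}\le1,\quad\sum_n\lambda_n\rho^{-n}\le1. \tag{3}$$
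The set $\Lambda$ of such $\lambda$ is convex. It is compact in $\ell_1$ because $\lambda_n\le\rho^{|n|}$. Also $\|\Psi-I\|\le\sum\lambda_n\le2/(\rho+\rho^{-1})<1$.

**Lemma 2.2.** *Every filter (3) is a positive multiple of $B^*A$, where*
$$A=I-\sum_{n\ge1}\alpha_nS^n,\qquad B=I-\sum_{n\ge1}\beta_nS^n,$$
*with $\alpha_n,\beta_n\ge0$, $\sum\alpha_n\rho^{-n}\le1$ and $\sum\beta_n\rho^{-n}\le1$. The inverses of $A$ and $B$ are bounded and causal, with coefficients in $[0,1]$. Moreover,*
$$a:=1-\sum\alpha_n\rho^n\in[\epsilon,1],\qquad b:=1-\sum\beta_n\rho^n\in[\epsilon,1]. \tag{4}$$

*Proof:* Give each finite walk on $\mathbb Z$ starting at $0$ the product of the weights $\lambda_n$ of its steps. Let $\alpha_n$ be the total weight of the walks that end at $n>0$ and are nonpositive before. Let $\beta_n$ be the total weight of those that end at $-n$ and are nonnegative before. The Wiener-Hopf factorization for random walks [13, §XVIII.3] states that $\Psi$ is a positive multiple of $B^*A$ whenever $\sum\lambda_n<1$.

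Replacing $\lambda_n$ by the subprobability $\lambda_n\rho^{-n}$ multiplies $\alpha_n$ by $\rho^{-n}$. Hence $\sum\alpha_n\rho^{-n}$ is a hitting probability and is at most one. The weights $\lambda_n\rho^n$ give the bound for $\beta$. Then $\sum\alpha_n\rho^n\le\rho^2$, which proves (4), and $\sum\alpha_n<1$, which gives a bounded causal inverse. Its coefficients obey $c_0=1$ and $c_n=\sum_i\alpha_ic_{n-i}$, so they lie in $[0,1]$. The same arguments apply to $B$. $\square$

## 3 Switched Optimization over Independent Links

### 3.1 Algorithm Model

Let $\mathcal G$ be a strongly connected directed graph on $N_s$ modes, and let $\Sigma=(\mathcal A_r,\mathcal B_r,\mathcal C_r)_r$ be a single-input single-output switched system. Each coordinate $i\in\{1,\dots,c\}$ runs a copy of $\Sigma$ along a path $s^i$ of $\mathcal G$:
$$x^i_{k+1}=\mathcal A_{s^i_k}x^i_k+\mathcal B_{s^i_k}w^i_k,\qquad z^i_k=\mathcal C_{s^i_k}x^i_k,\qquad w_k=\nabla f(z_k). \tag{5}$$
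The links are *independent* if the paths $s^i$ are arbitrary. No probability law is assumed. The links are *shared* if all paths coincide, which is the model of [1] with the usual Kronecker structure.

We say that $\Sigma$ has *rate $\rho$* on $\mathcal S_{m,L}$ if two properties hold.

1. **Regulation:** There are vectors $\Theta_r$ with $\mathcal C_r\Theta_r=1$ and $\mathcal A_r\Theta_r=\Theta_{r'}$ for every edge $(r,r')$.
2. **Decay:** For every $c$ and $f\in\mathcal S^0_{m,L}$ there is a $\Gamma$ such that $\|x_k\|\le\Gamma\rho^k\|x_0\|$ for all initial states and admissible paths.

Regulation provides the fixed orbit required in [1]. If $f$ has minimizer $z^*$, the errors $x^i_k-\Theta_{s^i_k}z^{*i}$ obey (5) for the centered function, so they decay at rate $\rho$.

### 3.2 Algorithms over Delay Networks

A *delay network* assigns to each mode a forward delay $g(r)$ and a backward delay $h(r)$ in $\{0,\dots,H\}$. On each link,
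$$z_k=u_{k-g(s_k)},\qquad y_k=w_{k-h(s_k)},$$
and the controller is
$$\xi_{k+1}=A^K_{s_k}\xi_k+B^K_{s_k}y_k,\qquad u_k=C^K_{s_k}\xi_k+D^K_{s_k}y_k.$$
We require $D^K_r=0$ if $g(r)=h(r)=0$. The state of $\Sigma$ consists of $\xi$ and the two delay lines. The controller may have any order and may depend on $m$ and $L$.

**Problem 1.** Find $\tau(\kappa)$, the infimum of $1/(1-\rho)$ over all controllers that have rate $\rho$ on $\mathcal S_{m,L}$ with independent links.

Let $D(r)$ be the set of $t\geq0$ for which some path $r=r_0,\dots,r_t$ has $g(r_t)=t$. These are the ages at which an iterate sent in mode $r$ can be used. A network can have two *defects*.

- **Jitter:** Some $D(r)$ has at least two elements.
- **Loss:** Some path $r_0,\dots,r_H$ has $h(r_t)\ne t$ for all $t$. The gradient computed at its start is then never received.

**Assumption 1.** The graph $\mathcal G$ is strongly connected and aperiodic.

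**Theorem 3.1.** *If a delay network satisfies Assumption 1 and has $j\in\{0,1,2\}$ defects, then*
$$C^{-1}\kappa^{2/(4-j)}\le\tau(\kappa)\le C\kappa^{2/(4-j)}\qquad\forall\kappa>1.$$
*With shared links, every delay network admits a time constant of at most $C\sqrt\kappa$.*

Section 4 proves the lower bounds and Section 5 proves the upper bounds.

**Remark 1.** As in [1], the controllers have no clock. With a common clock, all coordinates could hold each query for $2H+1$ steps and then read an exact gradient. Theorem 3.1 therefore measures the cost of running without synchronization.

## 4 Optimization Algorithm Analysis

### 4.1 Exactness of Mode-Independent Filters

Substitute $w=q+mz$ in one copy of $\Sigma$, and consider the following condition.

**(S)** For some $\rho_0<\rho$, products of $n$ consecutive matrices $\mathcal A_r+m\mathcal B_r\mathcal C_r$ along paths are uniformly $O(\rho_0^n)$.

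Under (S), each two-sided path $s$ defines a strictly causal operator $Z_s:\bar q\mapsto\bar z$. Its entries decay exponentially away from the diagonal, uniformly in $s$. We call $\Sigma$ *$\rho$-certified for $(m,L)$* if Regulation and (S) hold, and a single filter (3) satisfies
$$\langle\bar q,\Psi\bar p\rangle\le0,\qquad\bar p=(Z_s-I/M)\bar q,\qquad\text{for all }s\text{ and all }\bar q\in\ell_2. \tag{6}$$

**Theorem 4.1.** *Let $\mathcal G$ be strongly connected, and let the links in (5) be independent.*

*(a) If $\Sigma$ has rate $\rho_0<\rho$ on $\mathcal S_{m,L}$, then it is $\rho$-certified for $(m,L)$.*

*(b) If $\Sigma$ is $\rho$-certified for $(m,L)$, then it has rate $\rho$ on $\mathcal S_{m,L'}$ for every $L'\in(m,L)$, with $\Gamma$ independent of $c$ and $f$.*

*Proof:* (a) The function $f(z)=mz^2/2$ gives (S). Suppose that no filter satisfies (6). We construct a trajectory of (5) that decays exactly like $\rho^k$.

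For a path $s$ and a finitely supported $\bar q$, put
$$R_n=\sum_k\bar q_k\bar p_{k-n},\qquad F_R(\lambda)=R_0-\sum_n\lambda_nR_n.$$
The open sets $\{F_R>0\}$ cover $\Lambda$, so finitely many of them do. By the minimax theorem, a convex combination of the corresponding $F_R$ is positive on all of $\Lambda$. After rescaling the inputs, we have finitely many pairs $(s^\iota,\bar q^\iota)$ whose summed correlation $R$ satisfies $\min_\Lambda F_R>0$.

We now make these pairs periodic. By strong connectivity, the restriction of $s^\iota$ to $[-N,N]$ extends to a path of some period $P_\iota>2N$. Repeat $\bar q^\iota$ with this period, take the periodic response, and compute correlations over one period. By (S), these correlations are uniformly bounded and converge pointwise to the original ones as $N\to\infty$. Since $\lambda_n\le\rho^{|n|}$, the inequality $\min_\Lambda F_R>0$ persists for large $N$. From now on $R$ is the sum of the periodic correlations. In particular, $R_0>0$.

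Maximize $\sum\lambda_nR_n$ over finitely supported $\lambda\ge0$ subject to the two sum constraints in (3). The value is at most $R_0$, and $\lambda=0$ satisfies both constraints strictly. Lagrange duality gives $\Phi,\Phi'\ge0$ with $\Phi+\Phi'\le R_0$ and $R_n\le\rho^n\Phi'+\rho^{-n}\Phi$ for $n\neq0$. Hence
$$0\le\Phi\le R_0,\qquad R_n\le\rho^n(R_0-\Phi)+\rho^{-n}\Phi\quad\forall n. \tag{7}$$

Introduce one coordinate for each pair $(\iota,t)$ with $0\le t<P_\iota$. Give it the path $s^\iota_{k+t}$, the input $\rho^k\bar q^\iota_{k+t}$ and the state $\rho^k\bar x^\iota_{k+t}$. The resulting vectors satisfy the linear equations of (5), and
$$q_k^\top p_l=\rho^{k+l}R_{k-l}.$$
Thus (7) is exactly (2) with $\phi_k=\rho^{2k}\Phi$. Lemma 2.1 makes this a trajectory of (5) for some $f\in\mathcal S^0_{m,L}$ in finite dimension. It has $M\|z_k\|\ge\|q_k\|=\rho^k\|q_0\|>0$, which contradicts the rate $\rho_0$.

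(b) We use the homotopy argument of [14]. Extend the paths to negative times and put $Z=\operatorname{diag}(Z_{s^i})$. For $t\in[0,1]$, consider the loop
$$\bar z=Z\bar q+\bar d,\qquad q_k=t\,(\nabla f(z_k)-mz_k),$$
with $\bar d\in\ell_2$ and all signals zero for $k<0$.

Assume first that $\bar z\in\ell_2$. Put $p'=z-q/(L'-m)$ and $R_n=\langle\bar q,S^n\bar p'\rangle$. Multiply (2) for $(q,p')$ by $\rho^{-2k}$, and sum over $k$ with $l=k-n$. This gives (7) with $\Phi=\sum\rho^{-2k}\phi_k$, and hence $\langle\bar q,\Psi\bar p'\rangle\ge0$. Summing (6) over the coordinates now yields
$$\Big(\frac1{L'-m}-\frac1M\Big)\langle\bar q,\Psi\bar q\rangle\le\langle\bar q,\Psi\bar d\rangle .$$
Since $\|\Psi-I\|<1$, we obtain $\|\bar z\|\le\Gamma_0\|\bar d\|$, where $\Gamma_0$ is independent of $t$, $c$, $f$ and the paths.

Suppose that at some $t$ every $\bar d\in\ell_2$ produces $\bar z\in\ell_2$. By causality, the bound also holds for the norms $\|\cdot\|_T$ over $[0,T]$. At another parameter $t'$, it gives
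$$\|\bar z\|_T\le\Gamma_0\big(\|\bar d\|_T+|t'-t|\,M\|Z\|\,\|\bar z\|_T\big).$$
Square summability therefore propagates from $t=0$ to $t=1$ in steps of fixed size. Take $\bar d$ to be the free response of the initial state. Then $\|\bar q\|$ is bounded by a constant times $\|x_0\|$, and by (S) so is $\sup_k\|\bar x_k\|$. $\square$

### 4.2 Limits on the Exponential Convergence Rate

Each defect constrains the two numbers $a,b$ in (4). Loss forces their product to be small, while jitter forces it to be large.

**Lemma 4.2.** *Let Assumption 1 hold and let $\kappa\ge8$. Suppose that a controller and a delay network form a $\rho$-certified system. Then:*

1. *$\kappa\epsilon a\le4b$.*
2. *If the network has loss, then $\kappa ab\le C$.*
3. *If the network has jitter, then $\kappa\epsilon^2\le Cab$.*
4. *If the network has jitter and $\lambda$ is supported on $\{1,\dots,\nu\}$ with $\nu\geq1$, then $\kappa\epsilon\le C\nu$.*

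*Proof:* Scale so that $M=1$. Then $z=p+q$ and $\kappa=(1+m)/m$. For any input $\bar q$ that is square summable on $k\le T$,
$$J_T:=\sum_{k\le T}(B\bar q)_k(A\bar p)_k\le0. \tag{8}$$
Indeed, continue $\bar q$ so that $B\bar q$ vanishes after $T$, and apply (6) with Lemma 2.2.

By (S), any solution whose weighted state is bounded in the past is the response described by $Z_s$. On every path this includes the *resting trajectory* $x_k=\Theta_{s_k}$, $z_k=1$, $w_k=0$. With $e_k=\rho^{-k}$, it satisfies
$$B\bar q=-mb\,e,\qquad A\bar p=(1+m)a\,e,$$
and hence
$$J_0=-W,\qquad W:=\frac{m(1+m)ab}{\epsilon}\le\frac{2ab}{\kappa\epsilon}. \tag{9}$$

*Part 1.* Add $te_1$ to the resting input at time $1$. Strict causality gives
$$J_1=-W+\rho^{-2}(t-mb)\big((1+m)a-t\big).$$
Maximizing over $t$ in (8) yields $((1+m)a-mb)^2\le4\rho^2W$. Adding $4m(1+m)ab=4\epsilon W$ gives
$$(1+m)a+mb\le2\sqrt W. \tag{10}$$
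In particular $(1+m)^2a^2\le4W$, which is the claim.

*Part 2.* Close a path that loses a gradient into a cycle of length $N$, and repeat it. The gradients at all times in one residue class modulo $N$ are never received. Let $v$ equal $e$ on this class and zero elsewhere. Adding $tv$ to $\bar w$ in the resting trajectory leaves $y$, $u$ and $z$ unchanged. It gives $\bar q=-me+tv$ and $\bar p=(1+m)e-tv$. With inner products over $k\le0$,
$$J_0=-W+t\big[(1+m)a\langle Bv,e\rangle+mb\langle e,Av\rangle\big]-t^2\langle Bv,Av\rangle .$$
Average over the $N$ shifts of the path. The average of $v$ is $e/N$, the average of $\|v\|^2$ is $1/(N\epsilon)$, and $\|A\|,\|B\|\le2$. Thus (8) implies
$$-Nm(1+m)ab+t(1+2m)ab-4t^2\le0\qquad\forall t.$$
Maximizing over $t$ gives $(1+2m)^2ab\le16Nm(1+m)$, so $\kappa ab\le16N$.

*Part 3.* Follow the resting trajectory on a fixed path up to time $0$. Afterwards, let the mode perform a random walk that chooses outgoing edges uniformly. At each time $k\ge1$, choose $\bar q_k$ so that
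$$(B\bar q)_k=(A\bar p)_k=:\chi_k.$$
This determines $\bar q_k$ causally, since it enters the two sides with coefficients $1$ and $-1$. By (8) and (9), every realization satisfies
$$\sum_{k\ge1}\chi_k^2\le W. \tag{11}$$
In particular $\bar z\in\ell_2$ and $z_k\to0$.

Consider two realizations that agree up to time $k$, and mark the second by a prime. They satisfy $\bar z-\bar z'=(A^{-1}+B^{-1})(\chi-\chi')$. Lemma 2.2 gives
$$|\bar z_{k+i}-\bar z'_{k+i}|\le2\sum_{l=1}^i|\chi_{k+l}-\chi'_{k+l}|. \tag{12}$$
This bound does not involve the controller.

Choose a mode $r^*$ with $t_1<t_2$ in $D(r^*)$. By Assumption 1, there is an $n_0\ge1$ such that $r^*$ can be reached from every mode in exactly $n_0$ steps. Set
$$\delta=t_2-t_1,\qquad n=n_0+t_2,\qquad d_k=\rho^{-k}(z_k-z_{k-\delta}).$$

Condition on the path up to a time $k\ge0$, and select two continuations of length $n$. Both follow the same route to $r^*$ at time $k+n_0$, so they send the same value $u_{k+n_0}$. The first uses this value at age $t_1$, and the second uses it at age $t_2$. Their iterates therefore satisfy $z'_{k+n-\delta}=z''_{k+n}$. For the actual continuation, it follows that
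$$d_{k+n}=(\bar z_{k+n}-\bar z''_{k+n})-\rho^{-\delta}(\bar z_{k+n-\delta}-\bar z'_{k+n-\delta}).$$
Part 1 and (4) give $\epsilon^2\le4/\kappa$, so $\rho\ge1/2$. Each selected continuation has conditional probability at least $N_s^{-n}$. Hence (12) implies
$$\mathbb E\,d_{k+n}^2\le C\,\mathbb E\sum_{i=1}^n\chi_{k+i}^2\qquad\forall k\ge0.$$

For $1\le k<n$, compare with the resting trajectory instead. Lemma 2.2, (10) and (11) give
$$|\bar z_k-e_k|\le\sum_{i=1}^k\big[2|\chi_i|+((1+m)a+mb)e_i\big]\le C\sqrt W,$$
so $d_k^2\le CW$ for these $k$. Summing and using (11), we find a realization with
$$\sum_{k\ge1}d_k^2\le CW. \tag{13}$$
Since $z$ moves from $1$ to $0$, we have $\sum_{k\ge1}\rho^kd_k=-\delta$. The Cauchy-Schwarz inequality gives $\epsilon\le CW$, and (9) proves the claim.

*Part 4.* Take $A=\Psi$ and $B=I$, so that $b=1$, and use the realization in (13). Put $\pi_k=p_k+\dots+p_{k-\delta+1}$ and $\Delta\pi_k=\pi_k-\pi_{k-1}$. Norms below are over $k\ge1$.

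We have $\Delta\pi_k=0$ for $k\le0$, and $\Delta\pi_k=\rho^kd_k-q_k+q_{k-\delta}$ for $k\geq1$. Here $q_k=\rho^k\chi_k$ for $k\ge1$, and $q_k=-m$ before. Thus (10), (11) and (13) give $\|\Delta\pi\|\le C\sqrt W$. Next,
$$a\pi_k+\sum_{i=1}^\nu\alpha_i\rho^i(\pi_k-\pi_{k-i})=\sum_{l=k-\delta+1}^k\rho^l(A\bar p)_l.$$
The right side has norm at most $C\sqrt W$ by (10) and (11). Hence $a\|\pi\|\le C\nu\sqrt W$, and
$$1\le\pi_0^2=\sum_{k\ge1}\big[(\Delta\pi_k)^2-2\pi_k\Delta\pi_k\big]\le\frac{C\nu W}{a}\le\frac{C\nu}{\kappa\epsilon}.\qquad\square$$

*Proof of the lower bounds in Theorem 3.1:* Since $\tau\ge1$, we may assume $\kappa\ge8$. A controller with rate $\rho_0$ is $\rho$-certified for every $\rho\in(\rho_0,1)$ by Theorem 4.1(a). Multiply the inequalities of Lemma 4.2 as follows, and use $a\ge\epsilon$ and $b\le1$.

| Defects | Parts used | Result |
|---|---|---|
| None | 1 | $\kappa\epsilon^2\le4$ |
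| Loss | 1 and 2 | $\kappa^2\epsilon^3\le\kappa^2\epsilon a^2\le C$ |
| Jitter | 1 and 3 | $\kappa^2\epsilon^3\le Cb^2\le C$ |
| Both | 2 and 3 | $\kappa^2\epsilon^2\le C$ |

Now use $1-\rho\le\epsilon$ and let $\rho\downarrow\rho_0$. $\square$

The matrix inequalities of [1, §4.2] seek a causal filter with at most $\nu$ lags, together with positive definite quadratic storage functions $V_r$. They express strict dissipation on every edge:
$$V_{s_{k+1}}-V_{s_k}+\bar q_k(\Psi\bar p)_k<0,$$
where the storage is evaluated on the weighted system and filter states.

**Corollary 4.3.** *Under Assumption 1, suppose that Regulation holds and these inequalities are feasible at rate $\rho$, for some controller and some $\nu\ge1$. Then*
$$\frac1{1-\rho}\ge\frac{\kappa}{C}\quad\text{under loss},\qquad\frac1{1-\rho}\ge\frac1C\max\Big\{\kappa^{2/3},\frac\kappa\nu\Big\}\quad\text{under jitter}.$$

*Proof:* Strict dissipation with $\bar q=0$ gives (S), and summation gives (6). For $\kappa\geq8$, apply Lemma 4.2 with $B=I$ and $b=1$. Smaller $\kappa$ are absorbed in $C$. $\square$

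## 5 Algorithm Synthesis

Scale so that $L=1$ and $m=1/\kappa$, and let $f\in\mathcal S^0_{m,1}$. Every controller below has an equilibrium with $u=1$ and $y=0$, which gives Regulation. The initial contents of the delay lines are flushed within $2H$ steps, during which the state grows by a bounded factor. It therefore suffices to bound the controller state for $k\ge2H$.

We use a standard device for delayed iterations; see [15]. Put $Y_k^2=\sum_{i=1}^{2H}\|y_{k-i}\|^2$. Suppose that $V_k\ge0$, $\varrho\in[\frac12,1)$ and
$$V_{k+1}\le\varrho V_k-\tfrac\eta4\|y_k\|^2+C\eta^2Y_k^2. \tag{14}$$
Multiply by $\varrho^{-k-1}$ and sum. If $\eta$ is small in terms of $C$ and $H$, the negative terms absorb all but the initial delayed terms. Hence $V_k=O(\varrho^k)\,(V_{2H}+Y_{2H}^2)$.

### 5.1 Varying Delays in Both Directions

Gradient descent $u_{k+1}=u_k-\eta y_k$ satisfies
$$f(u_{k+1})\le f(u_k)-\tfrac\eta2\|\nabla f(u_k)\|^2-\tfrac\eta2(1-\eta)\|y_k\|^2+\tfrac\eta2\|y_k-\nabla f(u_k)\|^2.$$
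For arbitrary delays on all links,
$$\|y_k-\nabla f(u_k)\|^2\le\sum_{t=0}^H\|z_{k-t}-u_k\|^2\le C\eta^2Y_k^2.$$
Since $\|\nabla f\|^2\ge2mf$, inequality (14) holds with $V_k=f(u_k)$ and $\varrho=1-m\eta$ for a small fixed $\eta$. This gives the familiar bound $\tau(\kappa)\le C\kappa$ on every delay network.

### 5.2 Varying Delays in One Direction

Given $\gamma>0$, determine $\epsilon$, $\rho=\sqrt{1-\epsilon}$ and $\sigma$ from
$$\kappa\epsilon^2=2\gamma\rho^2(\epsilon+\rho\sqrt\epsilon),\qquad\sigma=\rho-\sqrt\epsilon.$$
Then $\epsilon\sim(2\gamma/\kappa)^{2/3}$ as $\kappa\to\infty$. The first equation is the equilibrium condition for the controller
$$u_{k+1}=2\rho^2u_k-\rho^4u_{k-1}-2\gamma\rho^2(v_k-\sigma\rho v_{k-1}),\qquad v_k=y_k-mu_k. \tag{15}$$

**Theorem 5.1.** *Let one direction have no delay, and let the other have arbitrary delays in $\{0,\dots,2H\}$ on independent links. There is a $\gamma=\gamma(H)>0$ such that (15) has rate $\rho$ for all sufficiently large $\kappa$.*

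*Proof:* We certify the system for $(m,1+m)$, so that $M=1$, and apply Theorem 4.1(b). For large $\kappa$ we have $m\le\sqrt\epsilon$, $\sigma>0$ and $\rho\ge1/2$. The constants $C$ below do not depend on $\gamma$.

Put $E=I-\rho S$ and $G=I-\sigma S=E+\sqrt\epsilon S$. Then (15) reads
$$E^2\bar u=-2\gamma\rho SG\bar v.$$
On the unit circle, $|1-\rho^{-1}S|=\rho^{-1}|E|$. By telescoping, the error $d_k=x_{k-t_k}-x_k$ made by delaying any signal $x$ by $t_k\le2H$ satisfies
$$\|\bar d\|\le C\|E\bar x\|. \tag{16}$$

*Condition (S).* If $q=0$, then $v_k=m(u_{k-t_k}-u_k)$ in either direction. The weighted gain of this causal loop is at most
$$Cm\gamma\sup|G/E|\le Cm\gamma/\sqrt\epsilon\le C\gamma.$$
This is less than one for small $\gamma$. With the controller fixed, it remains so for a weight slightly below $\rho$. The small-gain theorem gives (S).

*The filter.* From now on all signals are weighted, and we omit the bars. Choose
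$$(A,B)=(EG^{-1},I)\ \text{ for forward delays},\qquad(A,B)=(E,G)\ \text{ for backward delays}.$$
In the first case, $B^*A$ has the form (3) with $\lambda_n=\sqrt\epsilon\,\sigma^{n-1}$ for $n\ge1$. In the second case, $B^*A=(1+\sigma\rho)I-\rho S-\sigma S^{-1}$. This is a positive multiple of a filter (3) because $\sigma\le\rho$.

In both cases $A/B=E/G$ and $\|A\|\le2$. Moreover, $|1-E/G|=\sqrt\epsilon/|G|\le1$ gives $\operatorname{Re}(G/E)\ge\frac12$. Define
$$\zeta=BE^{-1}v,\qquad X=\sqrt\epsilon\|\zeta\|,\qquad N=\|Av\|,\qquad Q=\|Aq\|.$$
Then $\langle Bq,Aq\rangle\ge Q^2/2$, and
$$Bv=E\zeta,\qquad Av=E^2G^{-1}\zeta,\qquad Au=-2\gamma\rho S\zeta.$$
At each frequency, either $|E|\le\sqrt\epsilon/2$ or $|G|\le3|E|$. Therefore
$$\|E\zeta\|^2\le\tfrac14X^2+9N^2,\qquad\|G\zeta\|\le2X+3N.$$
Also $m\|Au\|\le2\gamma X$. The identity $\langle E\zeta,2\rho S\zeta\rangle=\epsilon\|\zeta\|^2-\|E\zeta\|^2$ now yields
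$$\langle Bv,Au\rangle-\langle Bq,Aq\rangle\le-\tfrac34\gamma X^2-\tfrac12Q^2+9\gamma N^2. \tag{17}$$

*Forward delays.* Here $z=u+d$ and $v=q+md$. Since $Eu=-2\gamma\rho SG\zeta$, inequality (16) gives $\|d\|\le C\gamma(X+N)$. Also $N\le Q+2\|d\|$. For small $\gamma$, these imply
$$\|d\|\le C\gamma(X+Q),\qquad N\le C(Q+\gamma X).$$
The quantity $\langle Bq,Ap\rangle$ exceeds the left side of (17) by
$$-m\langle d,Au\rangle+\langle q,Ad\rangle\le(2\gamma X+Q)\|d\|.$$

*Backward delays.* Here $z=u$, $y=w+d$ and $v=q+d$. Since $w=q+mu$ and $A=E$, inequality (16) gives $\|d\|\le C(Q+\gamma X)$. Hence $N\le C(Q+\gamma X)$ again. The excess over the left side of (17) is
$$-\langle Gd,Au\rangle\le2\gamma\|d\|\,\|G\zeta\|\le C\gamma(Q+\gamma X)(X+Q).$$

In both cases,
$$\langle Bq,Ap\rangle\le-\tfrac34\gamma X^2-\tfrac12Q^2+C(\gamma^2X^2+\gamma XQ+\gamma Q^2).$$
The last term is at most $C\sqrt\gamma\,(\gamma X^2+Q^2)$. Thus (6) holds for small $\gamma$. $\square$

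The filter used for backward delays is noncausal. Part 2 of Lemma 4.2 shows that no causal filter can replace it.

### 5.3 Shared Delays

We use a momentum method whose look-ahead exceeds the delay, as in [6] for fixed delays:
$$v_{k+1}=\beta v_k-\eta y_k,\qquad\xi_{k+1}=\xi_k+v_{k+1},\qquad u_k=\xi_k+(2H+2)v_k, \tag{18}$$
where $\beta=1-\theta$ and $\theta=\sqrt{m\eta}$.

**Lemma 5.2.** *Suppose that $y_k=\nabla f(u_{k-t_k})$ with arbitrary $t_k\in\{0,\dots,2H\}$. For a small $\eta=\eta(H)$, the controller (18) has rate $\sqrt{1-\theta/6}$.*

*Proof:* Take $\eta\le1/4$, so that $\beta\ge1/2$. Running the velocity recursion backward gives
$$u_{k-t_k}=\xi_k+\mu_kv_k+r_k,\qquad\|r_k\|\le C\eta Y_k,$$
where $\mu_k=(2H+2)\beta^{-t_k}-\sum_{i=0}^{t_k-1}\beta^{-i}\in[2,C]$.

Let $\hat y=\nabla f(\xi_k+\beta v_k)$. Cocoercivity states that $\langle y_k-\hat y,(\mu_k-\beta)v_k+r_k\rangle\ge\|y_k-\hat y\|^2$. Hence
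$$\beta\langle y_k-\hat y,v_k\rangle\ge C^{-1}\|y_k-\hat y\|^2-\tfrac12\|r_k\|^2.$$
Convexity and smoothness, followed by this bound and Young's inequality, give
$$\begin{aligned}f(\xi_{k+1})-f(\xi_k)&\le\beta\langle\hat y,v_k\rangle-\eta\langle\hat y,y_k\rangle+\tfrac{\eta^2}2\|y_k\|^2\\&\le\beta\langle y_k,v_k\rangle-\eta\|y_k\|^2+C\eta^2(\|y_k\|^2+Y_k^2).\end{aligned}$$
Smoothness at $u_{k-t_k}$ and the inequality $f(u_{k-t_k})\le\langle y_k,u_{k-t_k}\rangle$ also give
$$f(\xi_k)\le\langle y_k,\xi_k\rangle+C(\|v_k\|^2+\eta^2Y_k^2).$$

The vector $\zeta_k=\beta v_k+\theta\xi_k$ obeys $\zeta_{k+1}=\zeta_k-\eta y_k$. Put
$$V_k=2f(\xi_k)+\frac{\|\zeta_k\|^2+\|v_k\|^2}{2\eta}.$$
On expanding $V_{k+1}-V_k$, the terms $\langle y_k,v_k\rangle$ cancel. For small $\eta$, we obtain
$$V_{k+1}-V_k\le-\theta\Big[f(\xi_k)+\frac{\|v_k\|^2}{4\eta}\Big]-\frac\eta2\|y_k\|^2+C\eta^2Y_k^2.$$
Since $\theta^2\|\xi_k\|^2/\eta\le2f(\xi_k)$, the bracket is at least $V_k/6$. This proves (14) with $\varrho=1-\theta/6$. $\square$

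### 5.4 Controller Assembly

*Proof of the upper bounds in Theorem 3.1:* Lemma 5.2 covers shared links. Section 5.1 covers $j=2$, and also any bounded range of $\kappa$. For the remaining cases, we convert each direction without a defect into the constant delay $H$.

Without jitter, let $t(r)$ be the element of $D(r)$, or $0$ if this set is empty. Given the output $\tilde u$ of a core controller, send $u_k=\tilde u_{k+t(s_k)-H}$. This value can be used only at time $k+t(s_k)$. Hence $z_k=\tilde u_{k-H}$ for $k\ge H$.

Without loss, keep a register with slots $0,\dots,H$. At time $k$, shift its contents up by one slot, clear slot $0$, and overwrite slot $h(s_k)$ with $y_k$. Every gradient arrives within $H$ steps, so slot $H$ contains $w_{k-H}$ for $k\ge H$.

Both operations are linear and depend only on the current mode. A constant delay commutes with $\nabla f$, so it can be moved to the other direction. For $j=1$, the core controller then faces the network of Theorem 5.1. For $j=0$, it faces the constant delay $2H$, and Lemma 5.2 applies. $\square$

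## 6 Examples

### 6.1 Time-Varying Delays and Packet Drops

The work in [1] considers bounded-rate delays, packet drops and unrestricted delays. Whenever the delay can vary, each model has an edge on which it increases by one. This gives jitter when the model is placed before the oracle. Each also has a path that skips a sample, which gives loss when it is placed after the oracle. The time constants have the following orders.

| Varying delay | Attainable with shared links | Optimal with independent links | Lower bound for the test of [1] with $\nu$ lags |
|---|---|---|---|
| Before the oracle | $\kappa^{1/2}$ | $\kappa^{2/3}$ | $\max\{\kappa^{2/3},\kappa/\nu\}$ |
| After the oracle | $\kappa^{1/2}$ | $\kappa^{2/3}$ | $\kappa$ |
| Both | $\kappa^{1/2}$ | $\kappa$ | $\kappa$ |

The last row already occurs with two modes. Let a link be active with $g=h=0$ or idle with $g=h=1$, and forbid only two consecutive idle steps. Each controller knows exactly when its link is idle. Even so, no choice of controller improves the order of gradient descent.

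### 6.2 Packet Reordering

Take three modes, labeled by their delays $0,1,2$, with the edges
$$1\to1,\quad1\to0,\quad0\to2,\quad2\to1,\quad2\to0.$$
This link may swap consecutive packets, but it delivers all of them. After the oracle it has no defect, and $\tau(\kappa)=\Theta(\kappa^{1/2})$. Before the oracle it has $D(1)=\{1,2\}$, and $\tau(\kappa)=\Theta(\kappa^{2/3})$. A receiver can undo a swap, whereas a sender cannot anticipate one.

## 7 Conclusion

Mode-independent Zames-Falb filters characterize convergence over independently switching links. Factoring these filters shows that jitter and loss each raise the optimal exponent from $1/2$ to $2/3$, and that together they remove acceleration. Certifying the order $\sqrt\kappa$ on a shared link with either defect therefore requires more than a mode-independent filter. The lower bounds concern identical linear controllers on all links and objectives of unrestricted dimension. Periodic switching graphs, nonlinear controllers and the sharp dependence on the delay bound are not treated here.
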